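# Notes on the cost of accuracy for global cuts with monotone submodular edge weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors in the exponent, how many value queries are needed to find a (1+ε)-approximate global minimum cut under a monotone submodular edge cost. For simple graphs with at most n nodes and m edges, and 1/n ≤ ε ≤ 1/24, the exponent is

$$B=\min\{\sqrt{n/\varepsilon},\ (m/\varepsilon)^{1/3},\ \sqrt m\}.$$

Every randomized algorithm needs exp(Ω(B/log B)) queries, and a deterministic algorithm runs in time exp(O(B log² n)). We also show that a minor-closed class of graphs admits a polynomial-time approximation scheme in this model if and only if it excludes some graph. Finally, the exact problem is NP hard when the cost is the entropy of explicitly given parities of random bits.

## 1 Introduction

Let G = (V, E) be a connected simple graph with n nodes and m edges, and let δX be the set of edges with exactly one end in X. In the edge-submodular cut problem (ESC) of Jegelka and Bilmes [1], we minimize f(δX) over ∅ ≠ X ⊊ V, where f is a submodular function on E. Throughout, f is monotone and f(∅) = 0. Except in Section 2.1, f is given by a value oracle, and a query takes unit time.

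The monotone case includes entropy, the application that motivates [1]. Yet the hardness results of [1] do not reach it. They apply to (s,t)-cuts, and pass to global cuts through a nonmonotone term that forces s and t apart. A monotone instance has no such device. Each of its cuts, including every cut around a single node, competes with the hidden optimum.

Section 2 shows how much hardness remains, and Section 3 gives a nearly matching algorithm. With B as in the abstract, and η the order of the largest clique minor of G, the logarithm of the query complexity is bounded as follows.

| Task | Lower bound | Upper bound |
|---|---|---|
| Factor 1+ε, for 1/n ≤ ε ≤ 1/24, on the worst graph | Ω(B/log B) | O(B log² n) |
| Exact solution, for integer costs at most n, on any given graph with η ≥ 3 | Ω(η) | O(η √(log η) log² n) |

For a small fixed ε, the worst-case exponent is thus about √n in terms of nodes and m^{1/3} in terms of edges. As ε falls to 1/n, these grow to n and √m. On graphs that exclude a fixed minor, the same algorithm takes time n^{O(log(2/ε))}. We do not settle whether some larger constant factor is achievable in polynomial time on all graphs.

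The closest previous work is by Fomin, Golovach, Korhonen, Lokshtanov and Stamoulis [3]. Using planar duality, they approximate monotone ESC on planar graphs within 1+ε in time m^{O(log(1/ε))}, and they show that this exponent is necessary. We know of no stronger published query lower bound for monotone ESC. Theorem 2 raises it from polynomial to exp(m^{1/3−o(1)}) for small fixed ε, and Theorem 4 extends their running time to every proper minor-closed class. When f counts the labels in a cut, there is an approximation scheme on all graphs and a quasi-polynomial exact algorithm [4], and the latter is nearly optimal under the Exponential Time Hypothesis (ETH) [5]. For (s,t)-cuts, the inapproximability factor of [1] was later raised to order √(n/log n) [2].

We borrow several ideas. Hiding a cheap set inside a truncated function goes back to [6, 7]. Branching while conditioning f on a known part of the optimum is used in [3]. Guessing the sides of a few nodes and placing the others accordingly is familiar from dense cut problems [8]. Our choice of those nodes adapts a random-order argument for contagious sets [9, 10].

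## 2 Hardness

We first treat explicit costs and then turn to oracle bounds. For the latter we use a standard fact [11]: if u and u′ are submodular and u − u′ is monotone, then min{u, u′} is submodular. In particular, truncating a monotone submodular function at a constant preserves submodularity.

### 2.1 Monotone ESC is NP hard

Suppose that each edge carries a linear form over 𝔽₂, and let f(A) be the rank of the forms on A. This is also the joint entropy, in bits, of their values at a uniformly random point.

**Theorem 1.** *ESC is NP hard for such costs, with the forms given explicitly and G complete. Under ETH it cannot be solved in time 2^{o(n)} = 2^{o(√m)}.*

*Proof.* We reduce from 4-coloring a graph Γ on {1, …, N}. The variables are z = (z₀, α₁, …, α_N, β₁, …, β_N). The complete graph G has 3N + 2 nodes, and each node v has a form x_v:

$$x_s=0,\qquad x_t=z_0,\qquad x_{a_i}=\alpha_i,\qquad x_{a_i'}=z_0+\alpha_i,\qquad x_{b_i}=\beta_i .$$

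For each edge ij of Γ with i < j, the edge a_i a′_j is *special* and carries z₀ + β_i + β_j. Every other edge uv is *ordinary* and carries z₀ + x_u + x_v.

Let G_z be the spanning subgraph of edges whose form is 1 at z. A cut has rank at most 2N exactly when its forms vanish at some z ≠ 0. So the optimum is at most 2N if and only if G_z is disconnected for some z ≠ 0.

Suppose that z₀ = 0 and z ≠ 0. An ordinary edge lies in G_z when its ends have different values, so every node of value 1 is adjacent to s. Now take a node of value 0. If some β_j = 1, it is adjacent to b_j. Otherwise some α_j = 1, and at least one of its edges to a_j and a′_j is ordinary and lies in G_z. Hence G_z is connected.

Suppose that z₀ = 1. An ordinary edge now lies in G_z exactly when its ends have equal values. The nodes of value 0 are connected through s, and those of value 1 through t. A special edge a_i a′_j joins these two classes when α_i = α_j, and it lies in G_z when β_i = β_j. Thus G_z is disconnected exactly when i ↦ (α_i, β_i) is a proper coloring of Γ.

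The last claim holds because ETH excludes time 2^{o(N)} for 4-coloring [12]. ∎

### 2.2 Lower bound for approximation

**Theorem 2.** *Let m ≤ n², 0 < ε ≤ 1/24, and B = min{√(n/ε), (m/ε)^{1/3}, √m}, with B larger than an absolute constant. There is a graph with at most n nodes and m edges on which every algorithm that finds a (1+ε)-approximate cut with probability at least 2/3 needs exp(Ω(B/log B)) queries.*

We construct a function h under which all cuts cost the same, and then lower the cost of one random cut. A query can notice the change only if it has nearly full cost and has few edges outside the hidden cut. We arrange that every query of nearly full cost contains many edges that split into few forests. About half of those edges miss a random cut, with overwhelming probability.

The graph must therefore be highly connected but sparse on small sets.

**Lemma 1.** *Let K, j, N be positive integers with N ≥ 9K and jN ≥ 25K², and put b = ⌈log₂ 4N⌉. For an edge set Q, let r(Q) be the largest size of a subset of Q that is a union of b forests. There is a graph H with more than 2K and at most N nodes, and at most 4KN edges, such that*

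*(i) r(C) ≥ K for every cut C;*

*(ii) |Q| ≤ 2j·r(Q) whenever r(Q) < K.*

*Proof.* Choose a graph with N nodes and 4KN edges uniformly at random. Any i given edges are all present with probability at most p^i, where p = 8K/(N−1) ≤ 9K/N. Put D = jb. For s ≤ K we have esp ≤ 25K²/N ≤ D. So a given set of s nodes spans at least Ds edges with probability at most

$$\Big(\frac{esp}{2D}\Big)^{Ds}\le 2^{-Ds}\le(4N)^{-s}.$$

Summing over all such sets gives less than 1. Fix a graph in which every set of s nodes, 1 ≤ s ≤ K, spans fewer than Ds edges.

By Mader's theorem [13], a graph of average degree at least 4k has a k-connected subgraph. Our graph has average degree 8K, so it has a 2K-connected subgraph H.

For (i), let X be the smaller side of C. The neighbors of X outside X either make up the whole larger side or separate H. In both cases there are at least K of them. Choosing one edge of C at each gives a forest.

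For (ii), each component of Q has at most K nodes. Hence every subgraph of Q has a node of degree below 2D, and Q splits into 2D = 2jb forests. Arrange these in 2j groups of b forests. Each group has at most r(Q) edges. ∎

*Proof of Theorem 2.* Set

$$K=8\lfloor B/400\rfloor,\qquad j=\lfloor 1/(24\varepsilon)\rfloor,\qquad N=\max\{9K,\lceil1200\,\varepsilon K^2\rceil\}.$$

Since j ≥ 1/(48ε), Lemma 1 applies. From K ≤ B/50 we get N ≤ n and 4KN ≤ 36K² + 4800εK³ ≤ m. Also b = O(log B).

By the matroid union theorem [14], r is a matroid rank function. Put L = (2j+1)K and, for X ⊆ V(H), define

$$h(Q)=\min\{|Q|+2j\,r(Q),\ L\},\qquad f_X(Q)=\min\{h(Q),\ |Q\setminus\delta X|+L-K/8\}.$$

The difference of |Q| + 2j·r(Q) and |Q∖δX| is monotone. So h and f_X are monotone, normalized and submodular.

By (i), every cut has h-cost L. On the other hand, f_X(δX) ≤ L − K/8, and

$$\frac{L}{L-K/8}>1+\frac1{8(2j+1)}\ge1+\varepsilon. \tag{1}$$

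Choose X uniformly at random and fix a query Q. If f_X(Q) ≠ h(Q), then

$$h(Q)>L-K/8\qquad\text{and}\qquad|Q\setminus\delta X|<K/8 .$$

The first condition forces r(Q) > K/2, because otherwise (ii) gives h(Q) ≤ 4j·r(Q) ≤ 2jK. So we may fix disjoint forests F₁, …, F_b ⊆ Q with K/2 edges in total, independently of X.

The edges of a forest are cut independently, each with probability 1/2. Let Z_i = |F_i|/2 − |F_i∖δX|. As in Janson's inequality [15], Hölder's inequality and Hoeffding's lemma give

$$\mathbb E\,e^{\theta\sum_iZ_i}\le\prod_i\big(\mathbb E\,e^{b\theta Z_i}\big)^{1/b}\le e^{b\theta^2K/16}.$$

The second condition implies Σ Z_i > K/8. Taking θ = 1/b, we obtain

$$P\big(f_X(Q)\ne h(Q)\big)\le e^{-K/(16b)}. \tag{2}$$

Now fix the random bits of an algorithm that makes q queries, and run it on h. Count its output as one more query. If f_X agrees with h on these q + 1 sets, the algorithm returns the same cut on f_X, at cost L. By (1), this is a failure unless X is empty or all of V(H). Averaging and using (2),

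$$2/3\le(q+1)\,e^{-K/(16b)}+2^{1-|V(H)|}.$$

Hence q + 1 ≥ ½e^{K/(16b)}, which proves the theorem. ∎

### 2.3 Lower bounds on every graph

Hard instances transfer from minors. Let H be a connected minor of G. Since G is connected, we may assume that the branch sets partition V. Let E₀ be the set of edges inside branch sets, and identify E(H) with a subset of E. Given a cost f ≤ L on H, put

$$\tilde f(Q)=\min\{f(Q\cap E(H))+L\,|Q\cap E_0|,\ L\}.$$

A cut that splits a branch set costs L, and every other cut costs the same as the corresponding cut of H. Each query to f̃ takes one query to f. So a query lower bound for H also holds for G.

**Theorem 3.** *Suppose that G has a K_η minor, η ≥ 3. Solving ESC exactly on G, for integer costs at most η − 1, takes at least 2^{η−1} − 2 queries deterministically. It takes Ω(2^η) queries with success probability 2/3.*

*Proof.* It suffices to consider G = K_η. Give the edge uv the form z₀ + z_u + z_v over 𝔽₂, and let r be the rank function of these forms.

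For a cut δX, the forms that vanish at z₀ = 1, z_v = **1**[v ∈ X] are exactly those of δX. So no other edge is spanned by δX, and r(Q) − **1**[Q ⊄ δX] is monotone. Therefore

$$h(Q)=\min\{r(Q),\ \eta-1\},\qquad f_X(Q)=\min\{r(Q),\ \eta-2+\mathbf 1[Q\not\subseteq\delta X]\}$$

are monotone and submodular.

On bipartite edge sets, r is the usual graphic rank. Thus every cut has h-cost η − 1, while f_X(δX) = η − 2. The two functions differ at Q only if Q is a connected spanning subgraph of δX, and such a Q determines the cut. Each query, and the output, therefore separates h from f_X for at most one of the 2^{η−1} − 1 cuts. Running the algorithm on h as before, with a uniformly random hidden cut, bounds its success probability by (q+1)/(2^{η−1} − 1). ∎

## 3 Approximation Algorithms

Let d be a given number such that every simple minor of G has a node of degree at most d. We may always take d = √(2m).

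**Theorem 4.** *Let 0 < ε ≤ 1, ℓ = ln(1 + 1/ε), and*

$$k=\Big\lceil\min\big\{\sqrt{n/\varepsilon},\ (2m\ell/\varepsilon)^{1/3},\ d\ell\big\}\Big\rceil .$$

*A deterministic algorithm finds a (1+ε)-approximate solution of monotone ESC in time n^{O(k)}.*

The algorithm predicts that expensive edges are not cut, and it enumerates the steps at which this prediction fails. Each failure reveals an expensive part of the optimum, so there are few of them. The output is the cheapest cut recorded in any run.

In the sequel, A\* = δX\* is an optimal cut and λ = f(A\*). The algorithm does not need to know λ. We assume λ > 0, since λ = 0 exactly when the edges with f(e) > 0 fail to connect V, and then any of their components gives an optimal cut. Write f(Q | A) = f(Q ∪ A) − f(A) for the gain of Q with respect to A.

### 3.1 Contraction of expensive bundles

A *state* consists of a partition of V into connected parts and a set A ⊆ E. We start with singletons and A = ∅. The *bundle* E(u,v) is the set of edges between parts u and v, and the *degree* of a part is the number of parts adjacent to it.

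In a state with at least two parts, record the cut δu of every part u. Then choose a nonempty bundle of largest gain with respect to A, and branch:

- *default:* merge its two parts;
- *deviation:* add the bundle to A.

We explore all runs with at most 2k deviations. A run has fewer than n merges, so there are n^{O(k)} states. Call a state *correct* if A ⊆ A\* and every part lies on one side of X\*.

**Lemma 2.** *Suppose that every recorded cut costs more than (1+ε)λ. Then we reach a correct state in which every bundle has gain at most λ/k and every part has degree greater than k/ℓ.*

*Proof.* Follow the run that deviates exactly when the chosen bundle lies in A\*. Its states are correct. It always has at least two parts, so it makes 2k deviations.

Put σ = (1+ε)λ − f(A). This slack starts at (1+ε)λ and never falls below ελ. A deviation of gain γ lowers it by γ. Hence fewer than k deviations have γ > λ/k. Also, fewer than k have γ > σℓ/k, since k of these would bring σ below (1+ε)λe^{−ℓ} = ελ.

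Just before some deviation, the largest gain is therefore at most min{λ/k, σℓ/k}. In that state, every part u satisfies

$$\sigma<f(\delta u)-f(A)\le f(\delta u\mid A)\le\deg(u)\,\sigma\ell/k ,$$

which gives the bound on its degree. ∎

If k ≥ dℓ, no such state exists, because contracting the parts gives a minor of G. In that case we have already recorded a good cut.

Otherwise k ≥ √(n/ε) or k ≥ (2mℓ/ε)^{1/3}. The number n′ of parts in the state of Lemma 2 then satisfies

$$n'\le\min\{n,\ 2m\ell/k\}\le\varepsilon k^2. \tag{3}$$

### 3.2 Placement from a few seeds

From every state of Section 3.1, try all ways of choosing at most 4k parts as *seeds* and assigning them to two sides S and T. While an unplaced part remains, choose an unplaced part u and a side Y ∈ {S, T} that maximize f(E(u,Y) | A), and branch:

- *default:* place u in Y;
- *deviation:* place u on the other side, and add E(u,Y) to A.

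We explore all runs with at most k deviations, and record the final cut whenever both sides are nonempty. This takes time n^{O(k)} per state.

For the analysis, assume the hypothesis of Lemma 2 and fix the state it provides. Put Δ = λ/k and φ(Q) = f(Q | A\*). The function φ is monotone, normalized and submodular, and φ(Q) ≤ f(Q | A) for every A ⊆ A\*. In particular, for all distinct parts u and v,

$$\varphi(E(u,v))\le\Delta,\qquad\varphi(\delta u)\ge f(\delta u)-\lambda>\varepsilon\lambda. \tag{4}$$

Given an ordering of the parts, call u *weak* if its edges to earlier parts have φ-value less than Δ.

**Lemma 3.** *Some ordering has at most 4k weak parts.*

*Proof.* If k < 2/ε, then n′ < 2k by (3), and any ordering will do. So assume Δ ≤ ελ/2, and order the parts uniformly at random.

Fix u, and list the other parts in their order as v₁, …, v_{n′−1}. Let

$$W_i=\varphi\big(E(u,v_1)\cup\dots\cup E(u,v_i)\big),\qquad\tau=\min\{i:W_i\ge\Delta\}.$$

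By (4), τ exists and W_τ < 2Δ.

Condition on v₁, …, v_i, where W_i < Δ. By submodularity, the φ-gains of the remaining bundles at u add up to at least φ(δu) − W_i > ελ/2. The expected value of W_{i+1} − W_i is therefore at least ελ/(2n′). Summing over i gives

$$2\Delta\ge\mathbb E\,W_\tau\ge\frac{\varepsilon\lambda}{2n'}\,\mathbb E\,\tau .$$

The number of parts before u is uniform on {0, …, n′−1} and independent of the list. So u is weak with probability 𝔼τ/n′ ≤ 4/(εk). By (3), the expected number of weak parts is at most 4k. ∎

*Proof of Theorem 4.* If Section 3.1 records a cut of cost at most (1+ε)λ, we are done. Otherwise take the state of Lemma 2 and the ordering of Lemma 3. Use the weak parts as seeds, assigned according to X\*. Follow the run that places every further part according to X\*. It maintains A ⊆ A\*.

At any step, let u be the first unplaced part in the ordering. It is not weak and all its predecessors are placed, so φ(E(u, S ∪ T)) ≥ Δ. Let Y be the side to which u belongs. The edges from u to the opposite side lie in A\*, and hence

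$$f(E(u,Y)\mid A)\ge\varphi(E(u,Y))=\varphi(E(u,S\cup T))\ge\Delta .$$

The pair that the algorithm chooses has at least this gain. Every deviation thus raises f(A) by at least λ/k. Since f(A) ≤ λ, there are at most k deviations. The run is explored, and it records A\*. ∎

### 3.3 Comparison with the lower bounds

For 1/n ≤ ε ≤ 1/24 we have ℓ = O(log n). With d = √(2m), Theorem 4 takes time exp(O(B log² n)). This matches Theorem 2 up to a factor O(log³ n) in the exponent.

For integer costs at most W, the choice ε = 1/(W+1) gives an exact solution in time n^{O(d log(W+2))}. For matroid rank functions this is exp(O(√m log² n)), which nearly matches the conditional bound of Theorem 1.

If the largest clique minor of G has order η, we may take d = O(η√(log η)) by the theorem of Kostochka and Thomason [16, 17]. Together with Theorem 3, this gives the second row of the table in Section 1. It also yields the following dichotomy.

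**Corollary 1.** *In the value oracle model, monotone ESC has a polynomial-time approximation scheme on a minor-closed class of graphs if and only if the class excludes some graph. In that case time n^{O(log(2/ε))} suffices for 0 < ε ≤ 1, where the constant depends on the class.*

*Proof.* If the class excludes a graph, then d is bounded and Theorem 4 applies. Otherwise Theorem 2 shows that the factor 25/24 requires exp(Ω(√n/log n)) queries. ∎

## References

[1] S. Jegelka and J. Bilmes. Notes on graph cuts with submodular edge weights. In *NIPS Workshop on Discrete Optimization in Machine Learning*, 2009.

[2] S. Jegelka and J. Bilmes. Graph cuts with interacting edge weights: examples, approximations, and algorithms. *Mathematical Programming*, 162:241–282, 2017.

[3] F. V. Fomin, P. A. Golovach, T. Korhonen, D. Lokshtanov, and G. Stamoulis. Shortest cycles with monotone submodular costs. In *SODA*, 2023. arXiv:2211.04797.

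[4] M. Ghaffari, D. R. Karger, and D. Panigrahi. Random contractions and sampling for hypergraph and hedge connectivity. In *SODA*, 2017.

[5] L. Jaffke, P. T. Lima, T. Masařík, M. Pilipczuk, and U. S. Souza. A tight quasi-polynomial bound for Global Label Min-Cut. In *SODA*, 2023.

[6] M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. In *SODA*, 2009.

[7] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. In *FOCS*, 2008.

[8] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 58:193–210, 1999.

[9] E. Ackerman, O. Ben-Zwi, and G. Wolfovitz. Combinatorial model and bounds for target set selection. *Theoretical Computer Science*, 411:4017–4022, 2010.

[10] D. Reichman. New bounds for contagious sets. *Discrete Mathematics*, 312:1812–1814, 2012.

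[11] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

[13] W. Mader. Existenz n-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte. *Abh. Math. Sem. Univ. Hamburg*, 37:86–97, 1972.

[14] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*, Chapter 42. Springer, 2003.

[15] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24:234–248, 2004.

[16] A. V. Kostochka. Lower bound of the Hadwiger number of graphs by their average degree. *Combinatorica*, 4:307–316, 1984.

[17] A. Thomason. An extremal function for contractions of graphs. *Math. Proc. Cambridge Philos. Soc.*, 95:261–265, 1984.
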